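# The Stability Region of Stochastic Model Building

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model building (SMB) replaces a backtracking line search by a single model step that is never tested. The method has been observed to tolerate large learning rates. We ask how large they can be, and we answer exactly for quadratic losses. Let $\alpha$ be the learning rate, $\eta$ the model parameter and $L$ the largest curvature. With full batches and one parameter group, we find the critical learning rate of every Hessian in closed form. Instability is caused by the middle of the spectrum, and an isolated top eigenvalue may be arbitrarily large. The worst case is $\alpha\eta L=8+2\sqrt{14}\approx15.48$. We also find the worst-case convergence factor at large learning rates, which can equal that of the Chebyshev polynomial of degree two. With random batches, the sharp threshold drops to an explicit constant between $13$ and $13.03$. With two parameter groups the gain disappears, and SMB can diverge almost surely where SGD with the same learning rate converges.

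---

The SMB algorithm of Birbil et al. (2024) tries a stochastic gradient step and checks the Armijo condition on the current batch. When the check fails, it builds a quadratic model from the two available gradients and moves to the minimizer of that model. In the experiments of Birbil et al., SMB keeps working at learning rates for which stochastic gradient descent (SGD) fails, and they note that this robustness needs further study. Their theorem applies to general smooth functions, but it concerns a variant with independent batches and requires $\alpha<2\eta/L$. The deterministic predecessor of SMB (Öztoprak and Birbil, 2018) allows long trial steps, but it repeats the model step until sufficient decrease is reached. Neither result says how much overshoot *one* model step can repair.

Robustness to the learning rate is better understood for other methods. These include stochastic line search (Vaswani et al., 2019), truncated and proximal models (Asi and Duchi, 2019), and Polyak steps (Loizou et al., 2021). Schaipp et al. (2026) compare several model-based methods in one framework, which does not include SMB. For SGD, stability thresholds are obtained by linearizing at a minimizer (Wu et al., 2018; Mulayoff and Michaeli, 2024). This is not possible for SMB. On a quadratic its step is homogeneous but nonlinear, so the nonlinearity persists arbitrarily close to the solution.

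Our analysis is closer to the study of steepest descent through the spectral measure of the gradient (Akaike, 1959; Forsythe, 1968; Pronzato et al., 2006), and we borrow this device. The nearest results are those of Dai and Yang (2006) and Wang et al. (2026). They give adaptive step lengths that tend to the best constant step length on a quadratic. The Dai–Yang rule uses the ratio $\|Ag\|/\|g\|$, which also appears in SMB. Those rules select a polynomial of degree one, so only the ends of the spectrum matter. SMB selects a polynomial of degree two, and it can increase the loss on runs that converge. Chebyshev polynomials are the classical way to enlarge a stability region (Young, 1953; Eftekhari et al., 2021). We show that SMB attains the Chebyshev rate of degree two, although it was not designed for this.

Our contributions are as follows. We give a necessary and sufficient condition for the convergence of full-batch SMB on a quadratic. The resulting bounds do not depend on the dimension, and sufficiency extends locally to nonquadratic functions. We determine the worst-case asymptotic rate at large learning rates. We then find the sharp threshold for random batches, and we show that it collapses when the parameters are split into groups. To our knowledge, these are the first exact descriptions of the stability region of SMB on quadratic losses.

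## 1. The Model Step in Closed Form.

We minimize $f(x)=\mathbb E[F(x,\xi)]$ over $\mathbb R^n$, where $F(\cdot,\xi)$ is the loss of the batch $\xi$. Fix $\alpha>0$ and $\eta,c\in(0,1)$, and put
$$h=\alpha\eta .$$
At the point $x$, SMB draws a batch and computes $g=\nabla F(x,\xi)$. It moves to $x-\alpha g$ if
$$F(x-\alpha g,\xi)\le F(x,\xi)-c\alpha\|g\|^2. \tag{1}$$
Otherwise it computes $y=\nabla F(x-\alpha g,\xi)-g$ and moves to $x+s$. For each parameter group $p$,
$$s_p=-\alpha B_p^{-1}g_p,\qquad B_p=\frac{\big(\|g_p\|\|y_p\|+\eta^{-1}\|g_p\|^2+y_p^\top g_p\big)I-g_py_p^\top-y_pg_p^\top}{\|g_p\|^2},$$
with $s_p=0$ if $g_p=0$. This is the step in the appendix of Birbil et al. (2024), and it agrees with Öztoprak and Birbil (2018).

Let $t_p=\eta\|y_p\|/\|g_p\|$. Then $B_pg_p=\eta^{-1}(1+t_p)g_p-y_p$ and $B_py_p=\eta^{-1}(1+t_p)y_p-\eta^{-2}t_p^2g_p$. It follows that
$$s_p=-h\,\frac{(1+t_p)g_p+\eta y_p}{1+2t_p}=-\frac h2\Big(g_p+\frac{g_p+2\eta y_p}{1+2t_p}\Big). \tag{2}$$
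The last fraction has norm at most $\|g_p\|$, and $\eta g_p^\top y_p\ge-t_p\|g_p\|^2$. Hence
$$\|s_p\|^2\le-h\,g_p^\top s_p,\qquad \|s_p\|\le h\|g_p\|,\qquad -g_p^\top s_p\ge\frac{h\|g_p\|^2}{1+2t_p}. \tag{3}$$

Now take one group and a convex quadratic loss with Hessian $A$. Let $v_i$ be orthonormal eigenvectors of $hA$ with eigenvalues $z_i$. The *spectral measure* of $g$ is $m=\sum_i(v_i^\top g)^2\delta_{z_i}$, and its mass is $|m|=\|g\|^2$. We write $\langle\cdot\rangle$ for the mean under $\nu=m/|m|$. Since $\eta y=-hAg$, the next gradient of this loss is $q(hA)g$, where
$$q(z)=\begin{cases}1-z/\eta,&\text{if }\langle z\rangle\le2(1-c)\eta,\\ P_t(z)\text{ with }t=\langle z^2\rangle^{1/2},&\text{otherwise,}\end{cases}\qquad P_t(z)=1-\frac{z(1+t-z)}{1+2t}. \tag{4}$$

Two effects compete in (4). A component with $z>1+t$ grows, which tends to raise $t$ until that growth stops. However, a large $t$ pushes the minimum of the parabola $P_t$ below $-1$.

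## 2. Stability Analysis.

We use the following assumptions. All proofs are in the Appendix.

**Assumption 1:** The batches are independent and identically distributed. Up to an additive constant, $F(x,\xi)=\frac12(x-x_\xi)^\top A_\xi(x-x_\xi)$ with $0\preceq A_\xi\preceq LI$. The function $f$ is finite and has a minimizer $x^*$.

**Assumption 2:** There is one parameter group.

Assumption 1 covers linear least squares with bounded features. We begin with *full batches*, where $F(\cdot,\xi)=f$ has Hessian $A\ne0$ and $L=\lambda_{\max}(A)$. For the eigenvalues $\lambda_i$ of $A$, define
$$\omega=\max_i\lambda_i(L-\lambda_i),\qquad \alpha_{\rm crit}(A)=\frac{2L+\sqrt{4L^2-2\omega}}{\eta\,\omega},$$
with $\alpha_{\rm crit}=\infty$ if $\omega=0$. Define also the *forbidden band*
$$\mathcal B(\ell)=\{z>4:\ (z-4)(\ell-z-4)\ge14\}.$$
The band grows with $\ell$, and it is empty exactly when $\ell<8+2\sqrt{14}$. Solving the quadratic inequality for $h$ shows that $\alpha<\alpha_{\rm crit}(A)$ if and only if no eigenvalue of $hA$ lies in $\mathcal B(hL)$.

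**Theorem 1.** *Consider full-batch SMB under Assumption 2. In (a)–(c), suppose also that Assumption 1 holds.*

*(a) SMB converges to a minimizer from every starting point if and only if $\alpha<\alpha_{\rm crit}(A)$.*

*(b) Let $S\subset(0,\infty)$ be compact and disjoint from $\mathcal B(\max S)$. There are $C$ and $\theta<1$, depending only on $S,\eta,c$, such that $\|g_k\|\le C\theta^k\|g_0\|$ whenever the nonzero eigenvalues of $hA$ lie in $S$.*

*(c) SMB converges on every such problem if $\alpha\eta L<8+2\sqrt{14}$. For every $\alpha\eta L>8+2\sqrt{14}$, there is a problem in $\mathbb R^2$ on which it diverges geometrically from an open set of starting points.*

*(d) Let $f$ be $C^2$ near a minimizer $x^*$ with $\nabla^2f(x^*)\succ0$. If $\alpha<\alpha_{\rm crit}(\nabla^2f(x^*))$, then SMB converges R-linearly to $x^*$ from a neighborhood of $x^*$.*

The next result says that, for factors above $3/4$, the adaptive choice of $t$ does as well as the best fixed $t$ chosen with knowledge of the spectrum. Put
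$$\rho(S)=\min_{t\ge0}\ \max\Big\{\tfrac34,\ \max_{z\in S}|P_t(z)|\Big\}.$$

**Theorem 2.** *Consider full-batch SMB under Assumptions 1 and 2, with $\alpha<\alpha_{\rm crit}(A)$ and $\alpha\eta L\ge10$. Let $S$ be the set of nonzero eigenvalues of $hA$. If $g_0$ is not orthogonal to the top eigenspace of $A$, then*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\rho(S)<1.$$
*If $\rho(S)>3/4$, then some such starting point gives $\|g_k\|=\rho(S)^k\|g_0\|$ for all $k$.*

With random batches, $t$ has no time to adjust to any one Hessian, and the threshold is smaller. For $t,\ell>0$, let $a=a(t,\ell)$ be the positive root of $a^2\ell=(1+2t)(\ell+2a)$. Define
$$G(t,\ell)=\frac{t^2+2a\ell+a^2}{\ell+2a}-t-2+\frac1{2(1+t)},$$
$$\ell_\star=\inf\{\ell:\ G(t,\ell)<0\text{ for some }t\text{ with }a(t,\ell)<t<\ell\}.$$
As in Loizou et al. (2021), we measure the noise by $\sigma^2=\mathbb E[F(x^*,\xi)-\min_xF(x,\xi)]$. The case $\sigma=0$ is called interpolation.

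**Theorem 3.** *We have $13\le\ell_\star\le13.03$. Under Assumptions 1 and 2, the following hold.*

*(a) If $\alpha\eta L<\ell_\star$, there are $\epsilon,K>0$, depending only on $\alpha\eta L$, $\eta$ and $c$, such that*
$$\mathbb E\|x_{k+1}-x^*\|^2\le\mathbb E\|x_k-x^*\|^2-\epsilon h\,\mathbb E[f(x_k)-f(x^*)]+Kh\sigma^2.$$
*In particular,*
$$\frac1T\sum_{k<T}\mathbb E[f(x_k)-f(x^*)]\le\frac{\|x_0-x^*\|^2}{\epsilon hT}+\frac{K\sigma^2}\epsilon .$$
*If $f$ is strongly convex and $\sigma=0$, the iterates converge linearly in mean square.*

*(b) If $\alpha\eta L>\ell_\star$, there is a problem with $\sigma=0$ and $f$ a positive multiple of $\|x\|^2$ on which $\|x_k\|\to\infty$ almost surely from every $x_0\ne0$.*

SMB is usually run with one group per parameter tensor. The proof of Theorem 3(a) applies group by group if every $A_\xi$ is block diagonal with respect to the groups. For coupled groups the conclusion fails as soon as model steps can occur.

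**Theorem 4.** *Suppose that Assumption 1 holds and $c\le1/2$. If $\alpha L\le2(1-c)$, then SMB coincides with SGD for every choice of groups. If $\alpha L>2(1-c)$, there is a strongly convex problem in $\mathbb R^3$, with two possible batches, two groups and $\sigma=0$, such that:*

- *SMB satisfies $\|x_k\|\to\infty$ almost surely, for every starting point in an open set;*
- *SGD with the same $\alpha$ converges linearly in mean square from every starting point.*

## 3. Worked Examples.

**An isolated top eigenvalue.** Let the spectrum of $A$ lie in $[\mu,L_0]\cup\{L\}$ with $L\ge3L_0$, and take $h=7/(2L_0)$. No eigenvalue of $hA$ lies in the band. Evaluating $P_t$ at $t=hL-1/2$ gives
$$\rho(S)\le\max\{3/4,\ 1-7\mu/(4L_0)\}.$$
This bound does not depend on $L$, although the transient does. Gradient descent with a constant step length needs $\alpha<2/L$.

**An eigenvalue in the middle.** The band $\mathcal B(100)$ is approximately $[4.15,95.85]$. So SMB converges from every starting point when $hA$ has spectrum $\{1,4,96,100\}$. It diverges from some starting points when the spectrum is $\{50,100\}$, although this problem has the same $L$ and condition number two.

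**The Chebyshev factor.** Let $A\succ0$ have extreme eigenvalues $\mu$ and $L$, with $\kappa=L/\mu\ge26$. Let $\Sigma$ be the larger root of $\big(\frac14+\frac\kappa{(1+\kappa)^2}\big)\Sigma^2=4\Sigma-2$, and take $h=\Sigma/(\mu+L)$. Then $10<hL<8+2\sqrt{14}$. The polynomial $P_{\Sigma-1}$ equals
$$r_\kappa=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}\ge\frac34$$
at both ends of $[h\mu,hL]$, and it equals $-r_\kappa$ at the midpoint. By Theorem 2, SMB converges with factor at most $r_\kappa=1-8/\kappa+O(\kappa^{-2})$ from almost every starting point. By equioscillation, no quadratic polynomial with value one at zero has a smaller maximum modulus on this interval. Two gradient steps with the best constant step length give $1-4/\kappa+O(\kappa^{-2})$.

**A nonquadratic loss.** Theorem 1(d) cannot be made global. Let $f(x)=Lx^2/2$ for $|x|\le1$ and $f(x)=L(|x|-1/2)$ otherwise, and take $hL=2+8\eta$. At $x=1$, condition (1) fails and $t=2\eta$, so (2) gives $s=-2$. The iterates alternate between $1$ and $-1$.

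## 4. Conclusion.

On quadratic losses with one parameter group, a single model step extends the safe range to $\alpha\eta L<8+2\sqrt{14}$ with full batches, and to $\alpha\eta L<\ell_\star$ with random batches. Both constants are sharp, and a gap in the spectrum allows much larger full-batch learning rates. Building a separate model for each group can remove the whole gain. We have not determined the full-batch threshold for coupled groups. We also do not know whether, for a given $A$ and $\alpha>\alpha_{\rm crit}(A)$, almost every starting point diverges.

## APPENDIX

To treat all dimensions at once, we run (4) on finite measures with compact support in $(0,\infty)$. The multiplier $1-z/\eta$ is *admissible* for $\nu$ if $\langle z\rangle\le2(1-c)\eta$. The multiplier $P_t$, with $t^2=\langle z^2\rangle$, is admissible if $\langle z\rangle\ge2(1-c)\eta$. We allow both in a tie so that admissibility is preserved by weak limits.

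An *orbit* is a sequence $m_{k+1}=q_k^2m_k$ in which $q_k$ is admissible for $\nu_k=m_k/|m_k|$. An orbit that reaches zero stays there. We write $t_k^2=\int z^2\,d\nu_k$.

### A one-step inequality

**Lemma A.** *We have $13\le\ell_\star\le13.03$. For each $\ell<\ell_\star$ there is $\epsilon_0>0$ such that*
$$\big\langle(1-q^2)/z^2\big\rangle\ge\epsilon_0\langle1/z\rangle$$
*for every probability measure $\nu$ with compact support in $(0,\ell]$, whenever $q$ is admissible or $q=P_t$ with $t^2=\langle z^2\rangle$.*

*Proof.* If $q=1-z/\eta$ is admissible, then $\langle1/z\rangle\ge1/\langle z\rangle\ge1/(2(1-c)\eta)$. The left side is therefore
$$\frac2\eta\langle1/z\rangle-\frac1{\eta^2}\ge\frac{2c}\eta\langle1/z\rangle .$$
For $q=P_t$, expanding and using $\langle z^2\rangle=t^2$ gives
$$\Big\langle\frac{1-P_t^2}{z^2}\Big\rangle=\frac{2(1+t)}{(1+2t)^2}\,\Delta(\nu),\qquad \Delta(\nu)=\Big\langle z+\frac{1+2t}z\Big\rangle-t-2+\frac1{2(1+t)}. \tag{5}$$
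We bound $\Delta$ by the classical tangent method for moment problems (Karlin and Studden, 1966). For any $\ell'>0$ and $a=a(t,\ell')$, direct expansion gives the two identities
$$\Delta(\nu)=G(t,\ell')+\Big\langle\frac{(z-a)^2(\ell'-z)}{z(\ell'+2a)}\Big\rangle, \tag{6}$$
$$\Delta(\nu)=\frac1t+\frac1{2(1+t)}+\Big\langle(z-t)^2\,\frac{(1+2t)(z+2t)-zt^2}{2zt^3}\Big\rangle. \tag{7}$$

Choose $\ell'\in(\ell,\ell_\star)$. If $t>a$, then $G(t,\ell')\ge0$ and $\nu\ne\delta_a$, so (6) gives $\Delta>0$. If $t\le a$, then $zt^2/(z+2t)\le\ell'a^2/(\ell'+2a)=1+2t$, so (7) gives $\Delta>0$. This argument applies to every probability measure on $[0,\ell]$ with $\langle1/z\rangle<\infty$.

The measures with $\langle1/z\rangle\le4$ form a weakly compact set on which $\Delta$ is lower semicontinuous. Hence $\Delta$ has a positive minimum there. If $\langle1/z\rangle\ge4$, then (5) gives $\Delta\ge\frac12\langle1/z\rangle$ directly. The factor multiplying $\Delta$ in (5) is at least $1/(1+2\ell)$, so the inequality follows.

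It remains to locate $\ell_\star$. For $\ell=13.03$ and $a=6.4$ we get $t=9.83118\ldots$ and $G=-0.0004\ldots<0$. Hence $\ell_\star\le13.03$.

Suppose that $a(t,\ell)<t<\ell\le13$, and let $\nu$ be the measure on $\{a(t,\ell),\ell\}$ with second moment $t^2$. Applying (6) with $\ell'=\ell$ and with $\ell'=13$ gives $G(t,\ell)=\Delta(\nu)\ge G(t,13)$. So it suffices to show that $G(t,13)>0$.

Write $a=a(t,13)\ge1$ and $D=2a+13$. Substituting $1+2t=13a^2/D$ gives
$$4D^3G(t,13)=Q(a)+\frac{4D^4}{13a^2+D},\qquad Q(a)=81a^4-828a^3+420a^2+11544a-13013.$$
With $d=a-6.4$, we have exactly
$$Q(a)=d^2(81a^2+208.8a-225.12)+110.016\,d-3087.9824 .$$
For $1\le a\le2$, the bracket exceeds $64$ and $d\le-4.4$, so $Q>-3088$. For $a\ge2$, the bracket exceeds $516$, and completing the square gives $Q>-3094$. On the other hand,
$$D^4-775(13a^2+D)=(a-6)^2(16a^2+608a+701)+2550(a-6)+8550>0,$$
because $2550^2<4\cdot701\cdot8550$. Thus $4D^4/(13a^2+D)>3100$ and $G(t,13)>0$. ∎

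### The dynamics at large learning rates

Beyond $\ell_\star$, a single step can increase the distance to the solution. We instead show that $t_k$ is eventually trapped near $\ell$, and we then compare every component with the top one.

**Lemma B.** *Let $S\subset(0,\infty)$ be compact, with $\ell=\max S\ge10$ and $S\cap\mathcal B(\ell)=\emptyset$. Then $\rho=\rho(S)<1$. Every orbit with $\ell\in\operatorname{supp}m_0\subseteq S$ satisfies $\limsup_k|m_k|^{1/(2k)}\le\rho$. If $\rho>3/4$, some such orbit has $|m_k|=\rho^{2k}|m_0|$.*

*Proof.* Put
$$S'=S\cap(0,\ell-2],\qquad b=\ell-\tfrac53,\qquad \gamma(z)=\frac{z(2z-1)}{\ell(2\ell-1)}.$$
Note that $\gamma\le0$ on $(0,\frac12]$ and $0<\gamma\le1$ on $(\frac12,\ell]$. If a probability measure on $S$ has $t\ge b$, then $\langle z\rangle\ge t^2/\ell>2$, so only $P_t$ is admissible. We use the identities
$$P_t(z)=1-\frac z2+\frac{z(z-\frac12)}{1+2t}=\frac34+\frac{(z-\frac12)(z-t-\frac12)}{1+2t}, \tag{8}$$
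$$P_t(z)-P_{t'}(z)=\gamma(z)\big(P_t(\ell)-P_{t'}(\ell)\big). \tag{9}$$
For $0<z\le\frac12$, the value $P_t(z)$ lies in $[\frac34,1)$ and is nondecreasing in $t$. For $z>\frac12$ it is decreasing in $t$, and it is at most $\frac34$ when $z\le t+\frac12$.

*Step 1: Domination, and the value of $\rho$.* We have
$$1+P_{\ell-1}(z)=\frac{14-(z-4)(\ell-z-4)}{2\ell-1},$$
which is positive on $S$. Hence, for $t\le\ell-1$, we have $P_t>-1$ on $S$ and $P_t(\ell)\ge1$. For $z\in[\ell-2,\ell]$ and $t\le\ell$, we have $P_t(z)\ge P_\ell(\ell-2)>-\frac12$ and $P_t(\ell)\ge P_\ell(\ell)>\frac12$. Also,
$$P_t(\ell)-P_t(z)=\frac{(\ell-z)(\ell+z-1-t)}{1+2t}.$$
Together these give, for $z\in S\setminus\{\ell\}$ and $0\le t\le\ell$,
$$|P_t(z)|<P_t(\ell)\qquad\text{if }t\le\ell-1\text{ or }z\ge\ell-2. \tag{10}$$
For the other multiplier, $|1-z/\eta|<|1-\ell/\eta|$ on all of $(0,\ell)$.

Let $M(t)=\max\{\frac34,\max_{S'}|P_t|\}$, with $M=\frac34$ if $S'$ is empty. By (8), $M$ is continuous and nondecreasing for $t\ge b$. Moreover, $M(\ell-1)<1=P_{\ell-1}(\ell)$ and $M(\ell-\frac12)\ge\frac34=P_{\ell-1/2}(\ell)$. So $M(\bar t)=P_{\bar t}(\ell)<1$ for some $\bar t\in(\ell-1,\ell-\frac12]$. Lowering $t$ from $\bar t$ increases $P_t(\ell)$, and raising it does not decrease $M$. With (10), this shows that
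$$\rho=M(\bar t)=P_{\bar t}(\ell)<1.$$
If $\rho>\frac34$, then $|P_{\bar t}(a)|=\rho$ for some $a\in S'$. The probability measure on $\{a,\ell\}$ with second moment $\bar t^2$ is then multiplied by $\rho^2$ at every step. This proves the last assertion.

*Step 2: Concentration.* Fix an orbit and put $R_k(z)=\prod_{j<k}|q_j(z)/q_j(\ell)|$. Then $\nu_k=R_k^2\nu_0/\int R_k^2\,d\nu_0$. The functions $q_j/q_j(\ell)$ are uniformly Lipschitz on $[0,\ell]$ and equal one at $\ell$. Every neighborhood of $\ell$ has positive $\nu_0$-mass. Therefore $\liminf_k(\int R_k^2\,d\nu_0)^{1/k}\ge1$, which gives the following principle.

(∗) If $R_k\le C\theta^k$ on a set $E$ along a sequence of indices, with $\theta<1$, then $\nu_k(E)\to0$ along that sequence.

By (10) and compactness, (∗) applies to $S\cap[\ell-2,\ell-\delta]$ for each $\delta>0$. So every weak limit point of $(\nu_k)$ is supported on $S'\cup\{\ell\}$.

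Furthermore, $t_k\ge b$ infinitely often. Otherwise (10) and (∗) would apply to $S\cap(0,\ell-\delta]$ for each $\delta>0$. This would give $\nu_k\to\delta_\ell$ and $t_k\to\ell$, a contradiction.

*Step 3: The trap.* We claim that every probability measure $\nu$ on $S'\cup\{\ell\}$ with $t\ge b$ satisfies
$$\big\langle(z^2-b^2)P_t^2\big\rangle>0. \tag{11}$$
Let $w=\nu(\{\ell\})$, which is positive since $t>\ell-2$. On $S'$ we have $0<b^2-z^2\le t^2-z^2$, and $\int_{S'}(t^2-z^2)\,d\nu=w(\ell^2-t^2)$. So the left side of (11) is at least
$$w\big[(\ell^2-b^2)P_t(\ell)^2-(\ell^2-t^2)M(t)^2\big].$$
For $t\le\ell-1$ this is positive by (10).

Otherwise write $t=\ell-\tau$ with $0\le\tau<1$, and put
$$d=1-P_t(\ell)=\frac{\ell(1-\tau)}{2\ell+1-2\tau}\in\big(0,\tfrac12\big).$$
Equation (9) with $t'=\ell-1$ gives $M(t)\le1+d$. Since $\ell\ge10$,
$$\tau\le1-1.9d,\qquad\frac{\ell^2-t^2}{\ell^2-b^2}\le\frac{2\ell\tau}{\frac53(2\ell-\frac53)}\le\frac{36}{55}\tau .$$
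Next,
$$\tfrac32(1-d)^2-(1-1.9d)(1+d)^2=1.9d(d-0.3)^2+(5.44d^2-3.271d+0.5)>0,$$
because the last quadratic has negative discriminant. Combining these bounds gives $(\ell^2-t^2)M(t)^2\le\frac{54}{55}(\ell^2-b^2)P_t(\ell)^2$. This proves (11).

If $t_k\ge b>t_{k+1}$ held infinitely often, a weak limit point of the corresponding $\nu_k$ would violate (11). With Step 2, we conclude that $t_k\ge b$ for all large $k$. Discarding finitely many steps keeps $\ell$ in the support. We may therefore assume that $t_k\ge b$ and $q_k=P_{t_k}$ for all $k$.

*Step 4: Comparison with the top component.* For $t\in[b,\ell]$, put $u=P_t(\ell)/\rho$. Since $\frac12<P_t(\ell)\le1+\frac{2\ell}{6\ell-7}<\frac32$, we have $0<u<2$. We claim that each $z\in S'$ has an exponent $\beta(z)\ge0$, independent of $t$, such that
$$|P_t(z)|\le\rho\,u^{-\beta(z)}\qquad\text{for all }t\in[b,\ell]. \tag{12}$$
Write $\gamma=\gamma(z)$. By (9), $P_t(z)=P_{\bar t}(z)+\rho\gamma(u-1)$, and $|P_{\bar t}(z)|\le\rho$. There are three cases.

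- If $z\le\frac12$, then $\gamma\le0$ and $0<P_t(z)\le\rho(1+\gamma(u-1))\le\rho u^\gamma$ by convexity. Take $\beta=-\gamma$.
- If $z>\frac12$ and $P_\ell(z)\ge-\frac34$, then $|P_t(z)|\le\frac34\le\rho$. Take $\beta=0$.
- If $z>\frac12$ and $P_\ell(z)<-\frac34$, take $\beta=\gamma$. Equation (9) with $t'=\ell$ gives $P_t(z)\le\frac14$. When $P_t(z)\ge0$, it follows that $P_t(z)u^\gamma\le\frac12<\rho$. When $P_t(z)<0$, concavity of $u^\gamma$ gives
$$|P_t(z)|u^\gamma\le\rho\big(1-\gamma(u-1)\big)\big(1+\gamma(u-1)\big)\le\rho .$$

*Step 5: The rate.* Let $\Pi_k=\prod_{j<k}P_{t_j}(\ell)$ and fix $r>\rho$. Call an index $k$ *high* if $\Pi_k\ge r^k$. For high $k$ and $z\in S'$, multiplying (12) over $j<k$ gives
$$\prod_{j<k}|P_{t_j}(z)|\le\rho^k(\Pi_k/\rho^k)^{-\beta(z)}\le\rho^k,$$
so $R_k(z)\le(\rho/r)^k$. If there are infinitely many high indices, then (∗) and Step 2 show that $\nu_k\to\delta_\ell$ along them. In either case, every sufficiently large high index has $t_k\ge\ell-\frac12$, and hence $P_{t_k}(\ell)\le\frac34<r$.

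So, for large $k$, the sequence $\Pi_k/r^k$ decreases whenever it is at least one. It never grows by a factor larger than two in one step. Therefore it is bounded.

Finally, $t_k\ge b$ gives
$$\nu_k((\ell-2,\ell])\ge w_0:=\frac{b^2-(\ell-2)^2}{\ell^2-(\ell-2)^2}>0 .$$
By (10), $w_0|m_k|\le m_k((\ell-2,\ell])\le\Pi_k^2|m_0|=O(r^{2k})$. Letting $r$ decrease to $\rho$ completes the proof. ∎

### Proof of Theorem 1

*Part (b).* We first show that every orbit on $S$ has $|m_k|\to0$. Let $\ell_0=\max\operatorname{supp}m_0$. If $\ell_0\ge10$, then Lemma B applies to $\operatorname{supp}m_0$, since $\mathcal B(\ell_0)\subseteq\mathcal B(\max S)$. If $\ell_0<10$, then Lemma A shows that $V_k=\int z^{-2}dm_k$ satisfies $V_{k+1}\le(1-\epsilon_0\min S)V_k$.

Next, there is an $N$ such that every orbit on $S$ with $|m_0|=1$ has $|m_k|\le\frac14$ for some $k\le N$. If not, choose a counterexample for each $N$. The multipliers are uniformly bounded on $S$. Along a diagonal subsequence, each $m_k$ therefore converges weakly and the type of each $q_k$ is eventually constant. The limit is an orbit with $|m_k|\ge\frac14$ for all $k$, a contradiction.

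By homogeneity, $\|g_k\|$ is halved within $N$ steps from any time. It grows by a bounded factor in between. This proves (b).

*Part (a).* Sufficiency follows from (b), since the steps have length at most $\alpha\|g_k\|$ and are thus summable.

Conversely, let $\ell=hL$ and let $a\in\mathcal B(\ell)$ be an eigenvalue of $hA$. Then $4<a<\ell-4$. The function $P_t(a)+P_t(\ell)$ is positive at $t=a$ and nonpositive at $t=\ell-1$, so it vanishes at some $t\in(a,\ell-1]$. Start with a gradient whose normalized spectral measure is supported on $\{a,\ell\}$ and has second moment $t^2$. Condition (1) fails because $\langle z\rangle>4$. The normalized measure is preserved, and
$$\|g_k\|=P_t(\ell)^k\|g_0\|\ge\|g_0\|.$$
If $a$ is interior to the band, then $t<\ell-1$ and $P_t(\ell)>1$.

*Part (c).* The first statement follows from (a). For the second, let $hA$ have eigenvalues $a$ and $\ell$, and put $\zeta=\log(\nu(\{a\})/\nu(\{\ell\}))$. One step maps $\zeta$ to $\zeta+2\log|P_t(a)/P_t(\ell)|$, and
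$$\frac{dt}{d\zeta}=-\frac{(\ell^2-t^2)(t^2-a^2)}{2t(\ell^2-a^2)}.$$
When $a$ is an endpoint of the band, the fixed point found in (a) has $t=\ell-1$. By (8), the derivative of the map there is
$$1-(1+\gamma(a))\frac{\ell(t^2-a^2)}{t(\ell^2-a^2)}.$$
This lies in $(-1,1)$, because $0<\gamma(a)<1$ and $0<(t^2-a^2)/(\ell^2-a^2)<t^2/\ell^2$.

Now move $a$ slightly into the band. The fixed point moves continuously and remains attracting, and its growth factor exceeds one. Its basin gives the required open set.

*Part (d).* Near $x^*$, one step increases $\|x-x^*\|$ by at most a constant factor. So it suffices to find $N$ and $\delta$ such that this distance is halved within $N$ steps whenever it is at most $\delta$.

If there are none, take counterexamples with $N\to\infty$ and $\delta\to0$. Along a diagonal subsequence, $(x_k-x^*)/\|x_0-x^*\|$ converges for each $k$ to a vector $v_k$ with $\|v_k\|\ge\frac12$. Let $A=\nabla^2f(x^*)$. By Taylor's theorem and (2), the vectors $v_k$ follow the SMB recursion for $\frac12v^\top Av$, with ties in (1) resolved in some way. The spectral measures of $Av_k$ then form an orbit whose mass does not tend to zero. This contradicts the proof of (b). ∎

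### Proof of Theorem 2

Apply Lemma B to the spectral measures of the gradients $g_k$. ∎

### Proof of Theorem 3

The bounds on $\ell_\star$ are in Lemma A.

*Part (a).* Fix a batch. Put $Z=hA_\xi$, $e=x-x^*$ and $v=x^*-x_\xi$, and write $\|v\|_Z^2=v^\top Zv$. The step taken is $s=(q(Z)-I)(e+v)$. On $[0,hL]$ we have $|q(z)-1|\le K_0z$, where $K_0=\max\{1/\eta,1+hL\}$.

Since $hg=Z(e+v)$, Lemma A gives
$$\|e+v+s\|^2\le\|e+v\|^2-\epsilon_0\|e+v\|_Z^2 .$$
This also holds trivially when $g=0$. Hence
$$\begin{aligned}\|e+s\|^2-\|e\|^2&=\|e+v+s\|^2-\|e+v\|^2-2s^\top v\\&\le-\epsilon_0\|e+v\|_Z^2+2K_0\|e+v\|_Z\|v\|_Z\\&\le-\frac{\epsilon_0}2\|e+v\|_Z^2+\frac{2K_0^2}{\epsilon_0}\|v\|_Z^2\\&\le-\frac{\epsilon_0}4\|e\|_Z^2+\Big(\frac{\epsilon_0}2+\frac{2K_0^2}{\epsilon_0}\Big)\|v\|_Z^2 .\end{aligned}$$
Averaging over the batch gives $\mathbb E\|e\|_Z^2=2h(f(x)-f(x^*))$ and $\mathbb E\|v\|_Z^2=2h\sigma^2$. This proves the first inequality. The other statements follow by summation and by strong convexity.

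*Part (b).* Choose $\ell\le hL$ and $t$ such that $a=a(t,\ell)<t<\ell$ and $G(t,\ell)<0$. Since $a^2>1+2t>1+2a$, we have $a>2$.

Consider a loss $\frac12x^\top Ax$ with $hA=aU+\ell(I-U)$, where $U$ is an orthogonal projection. Condition (1) fails at every $x\ne0$. The step multiplies $\|x\|$ by a factor $\chi(w)$ that depends continuously on $w=\|Ux\|^2/\|x\|^2\in[0,1]$. This factor is positive, because every model step has $\langle P_t\rangle\ge1-t/(1+2t)>0$ for its own value of $t$. By (5) and (6), $\chi(w_0)>1$ at the value $w_0\in(0,1)$ that produces the chosen $t$.

Let the batch $\xi$ be a uniformly random orthogonal projection $U$ of rank $\lfloor w_0n\rfloor$ in $\mathbb R^n$. Then $f$ is a positive multiple of $\|x\|^2$ and $\sigma=0$. By rotation invariance, the successive values of $w$ are independent and have a common beta distribution. This distribution tends to $\delta_{w_0}$ as $n\to\infty$. So $\mathbb E\log\chi(w)>0$ for large $n$, and the strong law of large numbers gives $\|x_k\|\to\infty$. ∎

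### Proof of Theorem 4

If $\alpha L\le2(1-c)$, then (1) always holds. Assume now that $\alpha L>2(1-c)$, and rescale the losses so that $\alpha=1$. We use the groups $\{1\}$ and $\{2,3\}$. The first batch moves the iterate along a direction in which its own loss is flat. The second batch resets the other directions.

*The first batch.* Choose distinct $\lambda_1,\lambda_2\in(2(1-c),\min\{2,L\})$ with $\eta(3\lambda_1+\lambda_2)\ne2$. Let $A_1$ have eigenvalues $0,\lambda_1,\lambda_2$, with eigenvectors $u=(1,1,1)/\sqrt3$, $(1,-1,0)$ and $(1,1,-2)$. Let $\Phi$ be the SMB map of $F_1(x)=\frac12x^\top A_1x$. It takes a model step whenever $g\ne0$. By (2), $\Phi(\beta u+\varepsilon v)=\beta u+\varepsilon\Phi(v)$ for all real $\beta,\varepsilon$.

By (3), $F_1(\Phi(x))\le F_1(x)+(1-\eta)g^\top s$. The group with the larger gradient has $\|g_p\|^2\ge\|g\|^2/2$ and $t_p\le2\sqrt2<3$, so $-g^\top s\ge\eta\|g\|^2/14$. Since $\|g\|^2$ is comparable to $F_1(x)$, both $F_1$ and the step lengths decay geometrically under $\Phi$. Consequently,
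$$\sup_j\|\Phi^j(v)\|\le C\|v\|\qquad\text{for all }v. \tag{13}$$

Choose $v\perp u$ with $g=A_1v=(4,-2,-2)$. Then $-y=A_1g=(4r_1,-2r_2,-2r_3)$, where
$$r_2=\frac{3\lambda_1-\lambda_2}2,\qquad r_3=\lambda_2,\qquad r_1=\frac{r_2+r_3}2 .$$
Thus $t_1=\eta r_1\ne\frac12$ and $t_2=\eta\sqrt{(r_2^2+r_3^2)/2}>t_1$. Formula (2) gives
$$\sqrt3\,u^\top\Phi(v)=4\eta\Big(\frac{1+t_2-t_1}{1+2t_2}-\frac1{1+2t_1}\Big)=\frac{4\eta(t_2-t_1)(2t_1-1)}{(1+2t_1)(1+2t_2)}\ne0 .$$
Replacing $v$ by $-v$ if necessary, we may assume that $u^\top\Phi(v)>0$.

*The second batch.* Put $e=u+\varepsilon v$ with $\varepsilon>0$, and let $A_0=I-ee^\top/\|e\|^2$. Since $c\le\frac12$, we have $A_0\preceq LI$, and (1) always holds for $F_0(x)=\frac12x^\top A_0x$. So this batch projects the iterate orthogonally onto the line $\mathbb Re$.

Draw $F_1$ with probability $\pi\in(0,1)$ and $F_0$ otherwise. The two null spaces meet only at zero, so $f$ is strongly convex, and $\sigma=0$. An SGD step decreases $\|x\|^2$ by at least $(2-\max\{\lambda_1,\lambda_2\})\,x^\top A_\xi x$. Hence SGD converges linearly in mean square.

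*Divergence of SMB.* The numbers $J$ of draws of $F_1$ between consecutive draws of $F_0$ are independent, with $\mathbb P(J=j)=(1-\pi)\pi^j$. A cycle with $J=j$ multiplies a point of $\mathbb Re$ by
$$\chi_j=\frac{e^\top\Phi^j(e)}{\|e\|^2}=1+\varepsilon\,u^\top\Phi^j(v)+O(\varepsilon^2).$$
By (13), the error is uniform in $j$. Therefore
$$\mathbb E\log\chi_J=\varepsilon(1-\pi)\sum_{j\ge1}\pi^j\,u^\top\Phi^j(v)+O(\varepsilon^2).$$
First choose $\pi$ so small that the sum is positive. Then choose $\varepsilon$ so small that $\mathbb E\log\chi_J>0$ and $\chi_j\ge\frac12$ for all $j$.

From any nonzero point of $\mathbb Re$, the norms at the ends of the cycles tend to infinity almost surely, by the strong law of large numbers. Within a cycle, the norm is at least half of its initial value, since $\chi_j\ge\frac12$. Finally, if $x_0$ is close enough to $u$, then (13) keeps every $\Phi^j(x_0)=u+\Phi^j(x_0-u)$ close to $u$. The first projection onto $\mathbb Re$ is then nonzero. This gives the open set of starting points. ∎
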